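# When Does Minimum Description Length Memorize Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-part minimum description length (MDL) selects a classifier by adding $\lambda$ times its description length to the cost of listing its training errors. Zhu and Srebro found the worst limiting error of this rule over all description languages and left open how particular languages compare. We settle this question for program length, in every universal language and for every $\lambda>0$, under a mild condition that inputs can be told apart. MDL memorizes where the local label noise exceeds a threshold, and the composition of the memorized set determines its test error on every group. Optimizing over compositions gives the exact worst-case curve. For every finite $\lambda$ this curve lies strictly above the Bayes error and strictly below the best previous bound. It also holds uniformly over distributions, outside a bounded number of sample-size scales.

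## 1 Introduction

Our subject is the error that a classifier incurs when it is regularized too weakly by its description length. Grünwald and Langford [2] showed that two-part MDL can be inconsistent. Zhu and Srebro [3] weighted the description length by a parameter $\lambda$ and found the largest limiting error $\ell_\lambda(\alpha)$ that can occur when some fixed classifier has error $\alpha$. Both lower bounds use a language designed to make the rule fail. Zhu and Srebro offer $\ell_\lambda$ as a baseline and raise the question of how much specific languages improve on it along the regularization path. The canonical language is a universal programming language, which had been analyzed only at the interpolating endpoint $\lambda=0$ [5].

We answer the question for universal languages and describe the answer in terms from the fairness literature. Pepin, Igel and Selvan [1] split a classifier into a base classifier and a memorized subpopulation. They observe that additive metrics depend on this subpopulation through its mass and its composition by group and label, so that questions about memorization become linear programs. Our solution has a similar decomposition, into the Bayes classifier and a memorized part of the training set. The new feature is that memorization costs bits. The cheapest memorizer also overturns some correct predictions and acts on fresh inputs, and both effects are determined by its composition.

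The paper has three main results.

1. We compute the cost of memorization and its effect on test error (Theorem 1). From these we obtain the limiting length, training error and group-wise test error of MDL under arbitrary label noise (Theorem 2).
2. We determine the exact worst-case limiting error $\kappa_\lambda(\alpha)$ for all $\lambda>0$ (Theorem 3). It satisfies $\alpha<\kappa_\lambda(\alpha)<\ell_\lambda(\alpha)$ (Corollary 2).
3. We show that the bound $\kappa_\lambda(\alpha)+\varepsilon$ can fail on only a bounded number of dyadic ranges of sample sizes, and that this number does not depend on the distribution (Theorem 4).

The following examples illustrate Theorem 2. In each of them, group membership can be read from the input.

**Example 1 (A Small Clean Group).** Suppose that 99% of a population has label noise $0.1$ and the rest has none. The Bayes error is $0.099$. Ordinary MDL ($\lambda=1$) has limiting error $0.1782$ in every universal language. The inconsistency found in [2] therefore needs neither an artificial language nor an intricate distribution.

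**Example 2 (Choosing the Penalty).** Suppose that the Bayes error is $0.1$ and the noisiest group has noise $0.3$. Then MDL is consistent exactly when $\lambda\ge\ln 9/\ln(7/3)\approx2.59$. The bound $\ell_\lambda$ does not give consistency for any finite $\lambda$.

**Example 3 (Cleaning Another Group's Labels).** Let $\lambda=2$. A quarter of the population has noise $0.3$ and the rest has noise $0.15$. MDL is consistent, so its error on the minority tends to $0.3$. If the majority's labels are made noise-free, MDL begins to memorize in the minority, whose limiting error rises to about $0.376$.

**Related work.** The curve $\ell_\lambda$ of [3] was extended to a PAC-Bayes rule by Zhu, Ohannessian and Srebro [4], again with a worst-case prior. Manoj and Srebro [5] bound the limiting error of the shortest interpolating program by $1-2^{-H(\alpha)}$, and show that it equals $2\alpha(1-\alpha)$ under uniform label noise. Harel et al. [6] obtain corresponding results for threshold networks. Our Lemma 1 extends the memorizer of [5] to sets of arbitrary composition and uses their enumeration argument.

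The tradeoff between length and training error below is the classical reverse water-filling solution of rate–distortion theory [7]. Donoho [8], Weissman and Ordentlich [9], and Vereshchagin and Vitányi [10] study denoising by optimal lossy compression. Their results describe the reconstruction of the compressed data, whereas we need the behavior of a program on unseen inputs. For this we perturb a Kraft–Markov argument of the kind used by Barron and Cover [11]. The pigeonhole step in Theorem 4 follows the argument by which Błasiok et al. [12] obtain multicalibration at all but a few network sizes.

## 2 Setting and Notation

A *source* is the law of a pair $(X,Y)\in\{0,1\}^{\mathbb N}\times\{0,1\}$, and $S=(x_i,y_i)_{i\le m}$ is an i.i.d. sample from it. We write
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad a=\min\{\eta(X),1-\eta(X)\},\qquad L^*=\mathbb E\,a .$$
Thus $a$ is the local noise level and $L^*$ is the Bayes error, which we assume is below $1/2$. The essential infimum and supremum of $a$ are $a_{\min}$ and $a_{\max}$. Logarithms are to base 2, $H$ is the binary entropy, and $H'(p)=\log\frac{1-p}{p}$. The notation $o_P$ refers to convergence in probability as $m\to\infty$.

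We fix a prefix-free universal programming language, so that any other computable prefix-free language translates into it with constant additive overhead. A *classifier* is a program $h$ that halts on every input with output in $\{0,1\}$. A *score* is such a program with rational output in $[0,1]$. Program lengths $|h|$ satisfy Kraft's inequality $\sum_h2^{-|h|}\le1$.

The training error is $L_S(h)$. For a measurable weight $\psi(x,y)\in[0,1]$ we define the additive metric
$$L^\psi(h)=\mathbb E\big[\psi(X,Y)\,\mathbf 1\{h(X)\ne Y\}\big].$$
The test error $L(h)$ is the case $\psi\equiv1$. Other weights give the error rates by group and label, and hence the fairness gaps studied in [1].

**Definition 1 (Two-Part MDL [3]).** For $\lambda>0$, the rule $\mathrm{MDL}_\lambda(S)$ minimizes
$$\lambda|h|+\log\binom{m}{mL_S(h)}\tag{1}$$
over classifiers with $L_S(h)\le1/2$. Ties are broken arbitrarily.

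The worst-case curve of [3] is $\ell_\lambda(\alpha)=1-2^{-H(\alpha)/\lambda}$ for $\lambda\le1$. For $\lambda>1$ it is the solution $q\in(0,1/2)$ of $Q_\lambda(q)=H(\alpha)$, where $Q_\lambda(q)=\min_{p\le1/2}\{\lambda\,\mathrm{KL}(p\|q)+H(p)\}$.

**Definition 2 (Regular Source).** Let $b(S)$ be the least $b\ge1$ for which the $b$-bit prefixes of $x_1,\dots,x_m$ are distinct. A source is *regular* if $\log b(S)=o_P(m)$.

Every non-atomic source covered by the limit theorems of [5] is regular. If all but finitely many bits of $X$ are independent and fair, then $b(S)=O(\log m)$ with high probability.

**Definition 3 (Memorization at Level $\tau$).** For $\tau\in[0,1/2]$ let
$$e(\tau)=\mathbb E\min\{a,\tau\},\qquad R(\tau)=\mathbb E\big[H(a)-H(\min\{a,\tau\})\big].$$
For $\tau<1/2$ let $\pi_\tau(p)$ be $\frac{p-\tau}{1-2\tau}$ clipped to $[0,1]$. Let $T^\psi(\tau)$ be the $\psi$-weighted error of the randomized rule that predicts 1 with probability $\pi_\tau(\eta(X))$. For $\psi\equiv1$ this is
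$$T(\tau)=L^*+\frac{\mathbb E\big[(1-2a)(a-\tau)_+\big]}{1-2\tau}.\tag{2}$$

## 3 Results

We first describe the effect of memorization, then the amount that MDL chooses, and then the worst case. The proofs are in the appendix.

To interpret Definition 3, consider a group with noise $a>\tau$ and put $q=\frac{a-\tau}{1-2\tau}$. Reverse the Bayes prediction on a fraction $q$ of the group's training points. Choose this set so that a share $1-\tau$ of it consists of errors and a share $\tau$ of correct predictions. Specifying some set with this composition costs $H(a)-H(\tau)$ bits per point of the group, and it lowers the training error to $\tau$. On fresh data the same program reverses a fraction $q$ of the predictions regardless of the label, which adds $(1-2a)q$ to the error. Our first theorem says that this scheme is optimal and that every nearly optimal program has the same test behavior.

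**Theorem 1.** *Let the source be regular.*

*(a) For each $\tau\in[0,1/2]$ there are classifiers $h$, depending on $S$, with $|h|\le mR(\tau)+o_P(m)$ and $L_S(h)\le e(\tau)+o_P(1)$.*

*(b) Fix $\tau\in(0,1/2)$ and a weight $\psi$. Put $\theta=\tau/(1-\tau)$ and $\beta=\log(1/\theta)$. Then, uniformly over all classifiers $h$,*
$$\frac{|h|}{m}+\beta L_S(h)\ \ge\ R(\tau)+\beta e(\tau)+\frac{(1-\theta)^2}{4}\big(L^\psi(h)-T^\psi(\tau)\big)^2-o_P(1).\tag{3}$$

It remains to find the level that MDL selects. For $\lambda>1$ define
$$z_\lambda(\tau)=\frac{\tau^\lambda}{\tau^\lambda+(1-\tau)^\lambda}.$$
We show that when $L^*>0$ the equation
$$\mathbb E\min\{a,\tau\}=z_\lambda(\tau)\tag{4}$$
has exactly one root $\tau_\lambda\in(0,1/2)$. When $L^*=0$ we set $\tau_\lambda=0$.

**Theorem 2.** *Let the source be regular, fix a weight $\psi$, and let*
$$\mathcal T_\lambda=\begin{cases}\{0\},&0<\lambda<1,\\ [0,a_{\min}],&\lambda=1,\\ \{\tau_\lambda\},&\lambda>1.\end{cases}$$
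*Let $\hat h$ satisfy $L_S(\hat h)\le1/2$ and minimize (1) up to $o_P(m)$. Then the distance from $\big(|\hat h|/m,\ L_S(\hat h),\ L^\psi(\hat h)\big)$ to the set*
$$\big\{\big(R(\tau),e(\tau),T^\psi(\tau)\big):\tau\in\mathcal T_\lambda\big\}$$
*tends to zero in probability.*

For $\lambda<1$ the limiting error is $T(0)=\mathbb E[2a(1-a)]$, the nearest neighbor risk of Cover and Hart [13]. For $\lambda>1$ the excess error falls entirely on the inputs whose noise exceeds $\tau_\lambda$. This gives an exact criterion for consistency.

**Corollary 1.** *Let the source be regular. For $\lambda>1$, $L(\mathrm{MDL}_\lambda(S))\to L^*$ in probability if and only if $\mathbb P(\tau_\lambda<a<1/2)=0$. When $0<a_{\max}<1/2$, this is equivalent to*
$$\lambda\ge H'(L^*)/H'(a_{\max}).$$
*For $\lambda\le1$ the rule is inconsistent whenever $\mathbb P(a_{\min}<a<1/2)>0$.*

For fixed $\tau$, the error (2), the constraint (4) and the Bayes error are all linear in the law of $a$. Finding the worst composition of the population is therefore a linear program. Its solution has one clean group and one noisy group.

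**Theorem 3.** *Let $\lambda>0$ and $0<\alpha<1/2$. Taking the supremum over regular sources on which some classifier has error at most $\alpha$,*
$$\sup\ \limsup_{m\to\infty}\ \mathbb E\,L(\mathrm{MDL}_\lambda(S))=\kappa_\lambda(\alpha).$$
*Here $\kappa_\lambda(\alpha)=2\alpha(1-\alpha)$ for $\lambda\le1$, and*
$$\kappa_\lambda(\alpha)=\alpha+\max_{0<\tau<1/2}\frac{\big(\alpha-z_\lambda(\tau)\big)\big(z_\lambda(\tau)-2\alpha\tau\big)}{(1-2\tau)\,z_\lambda(\tau)}\qquad\text{for }\lambda>1.\tag{5}$$
*The supremum is approached, and for $\lambda>1$ attained, by two-group sources on which a constant classifier is Bayes optimal and the limit in $m$ exists.*

The curve is the same for all universal languages, and it improves on the baseline everywhere.

**Corollary 2.** *For all $\lambda>0$ and $0<\alpha<1/2$ we have $\alpha<\kappa_\lambda(\alpha)<\ell_\lambda(\alpha)$. As $\lambda\to\infty$,*
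$$\kappa_\lambda(\alpha)-\alpha\sim\frac{\alpha}{8\lambda}\ln\frac{1-\alpha}{\alpha},\qquad\frac{\kappa_\lambda(\alpha)-\alpha}{\ell_\lambda(\alpha)-\alpha}\to\frac1{4(1-\alpha)}.$$

For example, $\kappa_1(0.1)=0.18$ while $\ell_1(0.1)\approx0.278$, and $\kappa_2(0.1)\approx0.122$ while $\ell_2(0.1)\approx0.166$.

The analysis also covers randomized rules of the kind considered in [4]. For a distribution $\nu$ on classifiers, define its errors by averaging and put $K(\nu)=\sum_h\nu(h)\log(\nu(h)2^{|h|})$.

**Corollary 3.** *Theorems 2 and 3 hold, with $K(\nu)$ in place of $|\hat h|$, for any rule that minimizes $\lambda K(\nu)+mH(L_S(\nu))$ up to $o(m)$ subject to $L_S(\nu)\le1/2$.*

Theorem 3 fixes the source before the sample grows. The last result is distribution-free, and it allows the source to have structure that is far too complex to learn from $m$ examples. By Theorem 3, no smaller value can replace $\kappa_\lambda(\alpha)$ in it.

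**Theorem 4.** *For $\lambda>0$, $0<\alpha<1/2$ and $\varepsilon>0$ there are $\rho>0$ and $N<\infty$, depending only on these parameters and the language, with the following property. For every source there are at most $N$ intervals $[2^j,2^{j+1})$ such that, for every $m$ outside them,*
$$\mathbb E\,L(\mathrm{MDL}_\lambda(S))\le\kappa_\lambda(\alpha)+\varepsilon$$
*whenever $\mathbb P(\log b(S)>\rho m)\le\rho$ and some classifier $h^*$ has $|h^*|\le\rho m$ and $L(h^*)\le\alpha$.*

## 4 Conclusion

In a universal language, MDL behaves asymptotically like the Bayes classifier combined with a memorizer of a specific composition. For $\lambda>1$ the cause of overfitting is uneven noise. The objective charges the same price for every training error, while errors are cheaper to memorize in noisy groups. Those groups bear all of the excess error, and cleaner data elsewhere can harm them.

Three finer questions remain. At $\lambda=1$ with $a_{\min}>0$, Theorem 2 confines the error of an individual source to an interval, although the worst case is exact. The constant $N$ in Theorem 4 comes from a compactness argument, and we have not determined the worst error at the exceptional sample sizes. Finally, our limit theorems do not cover sources that are not regular.

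## A Proofs

We begin with the cost of a memorized set of prescribed composition.

**Lemma 1.** *Take $n$ inputs with distinct $b$-bit prefixes, of which $k$ are marked, and integers $0\le u\le k$ and $0\le v\le n-k$. Some classifier of length at most $\log B+O(\log(2nb))$ outputs 1 on exactly $u$ marked and $v$ unmarked inputs, where*
$$B=\frac{\binom n{u+v}}{\binom ku\binom{n-k}v}=\frac{\binom nk}{\binom{u+v}{v}\binom{n-u-v}{k-u}}.$$

*Proof.* Draw a table $\{0,1\}^b\to\{0,1\}$ with independent entries of mean $(u+v)/n$. The number of selected inputs is binomial with mode $u+v$, so it equals $u+v$ with probability at least $1/(n+1)$. Given this event, the composition is correct with probability $1/B$.

There are at most $2^{(b+1)n}$ lists of prefixes with marks. A collection of $\lceil(b+1)n(n+1)B\rceil$ independent tables fails on a given list with probability at most $\exp(-(b+1)n)$. Hence some collection of this size works for every list. The lexicographically first such collection is computable from $(b,n,k,u,v)$. The classifier stores these five integers and the index of a suitable table. ∎

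For use in Theorem 4, we prove Theorems 1 and 2 for sources that may vary with $m$. A *modelled sequence* consists of a source and a score $g=g_m$ for each $m$ in an infinite set, such that:

- **(M1)** $|g|=o(m)$ and $\log b(S)=o_P(m)$.
- **(M2)** For every $C$, $\ \mathbb E[(Y-g(X))f(X)]\to0$ uniformly over classifiers $f$ with $|f|\le Cm$.
- **(M3)** $\min\{g(X),1-g(X)\}$ converges in law to a random variable $a$ with $L^*:=\mathbb Ea<1/2$.

For such a sequence we define $e$, $R$, $T$ and $\mathcal T_\lambda$ from the limit $a$. We take $\psi\equiv1$, and we assert (3) for $|h|\le Cm$ with any fixed $C$.

A fixed regular source gives a modelled sequence. Indeed, by martingale convergence $\eta$ is an $L^1$ limit of rational-valued functions of finitely many bits. Running through these slowly enough gives $|g_m|=o(m)$ and $\mathbb E|g_m(X)-\eta(X)|\to0$.

Let $\tilde Y$ be Bernoulli with mean $g(X)$ given $X$. For every continuous $F:[0,1]\times\{0,1\}^2\to\mathbb R$, conditions (M1) and (M2) imply
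$$\mathbb EF\big(g(X),Y,h(X)\big)=\mathbb EF\big(g(X),\tilde Y,h(X)\big)+o(1)\tag{6}$$
uniformly over $|h|\le Cm$. To see this, write the difference as $\mathbb E[(Y-g)G(g,h)]$ with $G(p,v)=F(p,1,v)-F(p,0,v)$. Approximate $G$ uniformly by a finite linear combination of indicators $\mathbf 1\{p\in I,\ v=v_0\}$, where the intervals $I$ have rational endpoints. Evaluated at $(g,h)$, each indicator is a classifier of length at most $(C+1)m$ for large $m$, so (M2) applies. For a fixed source the difference is at most $\|G\|_\infty\mathbb E|g-\eta|$, so (6) is then uniform over all $h$.

### Proof of Theorem 1

Put $d(p)=\min\{p,1-p,\tau\}$ and $r(p)=H(p)-H(d(p))$. By (M3), $\mathbb E\,d(g(X))\to e(\tau)$ and $\mathbb E\,r(g(X))\to R(\tau)$.

**Part (a).** Fix $J$. Divide $[0,1]$ into $J$ intervals of equal length, and group the inputs by the interval containing $g(x)$. Suppose that group $j$ contains $n_j\ge1$ sample points with average label $p_j$. The base classifier predicts the majority label in each group. Mark its $k_j=n_j\min\{p_j,1-p_j\}$ errors.

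If $k_j\le\tau n_j$, leave the group unchanged. Otherwise $\tau<1/2$, and we apply Lemma 1 with
$$q=\frac{k_j/n_j-\tau}{1-2\tau},\qquad u=\lfloor(1-\tau)qn_j\rfloor,\qquad v=\lfloor\tau qn_j\rfloor,$$
reversing the prediction on the selected inputs. Since $k_j/n_j=(1-\tau)q+\tau(1-q)$, the counts $u$, $v$, $k_j-u$ and $n_j-k_j-v$ are nonnegative and lie within 1 of
$$(1-\tau)qn_j,\qquad\tau qn_j,\qquad\tau(1-q)n_j,\qquad(1-\tau)(1-q)n_j,$$
respectively. The number of remaining errors is $k_j-u+v\le\tau n_j+1$. The second expression for $B$ and Stirling's formula give $\log B=n_j(H(p_j)-H(\tau))+O(\log m)$.

Combining the groups yields a classifier with
$$|h|\le|g|+\sum_jn_jr(p_j)+O_J\big(\log(m\,b(S))\big),\qquad mL_S(h)\le\sum_jn_jd(p_j)+J.$$
Let $j(i)$ be the group of $x_i$. By (M2) and Chebyshev's inequality,
$$\frac1m\sum_i|p_{j(i)}-g(x_i)|\le\frac1J+\sum_j\Big|\frac1m\sum_{i:\,j(i)=j}(y_i-g(x_i))\Big|=\frac1J+o_P(1).$$
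The functions $r$ and $d$ are uniformly continuous. Hence $|h|/m\le R(\tau)+\omega_J+o_P(1)$ and $L_S(h)\le e(\tau)+\omega_J+o_P(1)$, where $\omega_J\to0$ as $J\to\infty$. Letting $J$ grow slowly enough with $m$ proves (a).

**Part (b).** Let $\bar g$ be $g$ clipped to $[\tau,1-\tau]$, and define
$$Z(x,1)=\frac{\bar g(x)}{1-\tau},\qquad Z(x,0)=\frac{1-\bar g(x)}{1-\tau},\qquad\Lambda_h(x,y)=\frac{\theta^{\mathbf 1\{h(x)\ne y\}}}{Z(x,y)}.$$
Then $\theta\le Z\le1$. We need three properties of these functions.

First,
$$\mathbb E\Lambda_h(X,Y)\le1+o(1).\tag{7}$$
By (6), it suffices to bound the conditional expectation of $\Lambda_h(X,\tilde Y)$ at an input with $g(x)=p$. If $\tau\le p\le1-\tau$, it equals $(1-\tau)(1+\theta)=1$. If $p<\tau$ and $h(x)=0$, it equals 1. If $p<\tau$ and $h(x)=1$, it equals $p/\theta+(1-p)\theta$, which increases in $p$ and equals 1 at $p=\tau$. The case $p>1-\tau$ is symmetric.

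Second,
$$-\frac1m\sum_i\log Z(x_i,y_i)=R(\tau)+\beta e(\tau)+o_P(1).\tag{8}$$
The conditional expectation of $-\log Z(X,\tilde Y)$ is $H(p)+\log(1-\tau)$ for $\tau\le p\le1-\tau$, and $\beta\min\{p,1-p\}$ otherwise. In both cases it equals $r(p)+\beta d(p)$. So (8) follows from (6) and Chebyshev's inequality.

Third, let $\hat Y$ be the randomized prediction with mean $\pi_\tau(g(X))$. Direct substitution gives $Z(x,y)=1-(1-\theta)\mathbb P(\hat Y\ne y\mid X=x)$. With $\varphi=\psi Z\in[0,1]$, it follows that
$$\mathbb E[\Lambda_h\varphi]=\mathbb E\varphi-\delta_h,\qquad\delta_h:=(1-\theta)\big(L^\psi(h)-L^\psi(\hat Y)\big)\in[-1,1].\tag{9}$$
Moreover $L^\psi(\hat Y)\to T^\psi(\tau)$. For a fixed source this holds because $\pi_\tau$ is Lipschitz and $g\to\eta$ in $L^1$. For a modelled sequence it follows from (6) and (M3).

Now let $s$ range over the multiples of $1/m$ in $[-1/2,1/2]$, and put $W_{h,s}=\Lambda_h(1+s\varphi)>0$. By the inequalities of Kraft and Markov, with probability at least $1-(m+1)/m^2$ every such $s$ satisfies
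$$\sum_h2^{-|h|}\prod_{i=1}^m\frac{W_{h,s}(x_i,y_i)}{\mathbb EW_{h,s}}\le m^2.\tag{10}$$
On this event each summand is at most $m^2$. Using $\ln t\le t-1$ with (7) and (9), we get
$$\frac1m\sum_i\ln W_{h,s}(x_i,y_i)\le\frac{|h|\ln2}{m}+s\,\mathbb E\varphi-s\delta_h+o(1).$$
For a lower bound on the left side, use (8), the concentration of the sample mean of $\varphi$, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. These show that it is at least
$$\big(R(\tau)+\beta e(\tau)-\beta L_S(h)\big)\ln2+s\,\mathbb E\varphi-s^2-o_P(1).$$
The error terms depend on neither $h$ nor $s$. Therefore
$$\Big(\frac{|h|}m+\beta L_S(h)-R(\tau)-\beta e(\tau)\Big)\ln2\ \ge\ s\delta_h-s^2-o_P(1).\tag{11}$$
Choosing $s$ within $1/m$ of $\delta_h/2$ and using $\ln2<1$ gives (3). ∎

### Proof of Theorem 2

Let $\Phi(\tau)=\lambda R(\tau)+H(e(\tau))$. The function $e$ increases strictly from 0 to $L^*$ on $[0,a_{\max}]$. Beyond $a_{\max}$, the functions $e$, $R$ and $T^\psi$ are constant.

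We first show that the minimizers of $\Phi$ on $[0,a_{\max}]$ are the points $\min\{\tau,a_{\max}\}$ with $\tau\in\mathcal T_\lambda$. This is trivial if $L^*=0$, so assume $L^*>0$. Since $e$ is concave, $2L^*\tau\le e(\tau)\le\tau$. The function $\Phi$ is continuous on $[0,1/2]$ and locally Lipschitz on $(0,1/2]$. Almost everywhere,
$$\Phi'(\tau)=\mathbb P(a>\tau)\,\sigma(\tau),\qquad\sigma(\tau):=H'(e(\tau))-\lambda H'(\tau).$$
If $\lambda<1$, then $\sigma>0$ on $(0,1/2)$. If $\lambda=1$, then $\sigma$ vanishes on $(0,a_{\min}]$ and is positive afterwards. The claim follows in both cases.

Let $\lambda>1$ and $0<\tau<\tau'\le1/2$. Because $e$ is concave and 1-Lipschitz with $e(0)=0$,
$$\frac{e(\tau')}{e(\tau)}\le\frac{\tau'}{\tau},\qquad\frac{1-e(\tau)}{1-e(\tau')}\le\frac{1-\tau}{1-\tau'}.$$
Hence $H'(e(\tau))-H'(\tau)$ is nondecreasing, and $\sigma$ is strictly increasing. The bound $e(\tau)\ge2L^*\tau$ gives $\sigma(0+)=-\infty$, while $\sigma(1/2)=H'(L^*)>0$. So $\sigma$ has a unique zero. The equation $\sigma=0$ is (4), which proves the claim. In all three cases, the minimizers in $[0,a_{\max}]$ are smaller than $1/2$.

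We now turn to $\hat h$. Comparison with a constant classifier gives $|\hat h|\le(1/\lambda+1)m$ with probability tending to one. Realize all samples on one probability space. Every subsequence has a further subsequence along which, almost surely, this length bound eventually holds and the following error terms vanish:

- the normalized optimization error of $\hat h$;
- the errors in Theorem 1(a) at one minimizer of $\Phi$;
- the errors in (3) for every rational $\tau$.

Fix such an outcome, and let $(\bar r,\bar e,\bar t)$ be a limit point of $(|\hat h|/m,L_S(\hat h),L^\psi(\hat h))$. The classifier of Theorem 1(a) is eventually feasible because $L^*<1/2$. Since $\log\binom mk=mH(k/m)+O(\log m)$, we obtain
$$\lambda\bar r+H(\bar e)\le\min\Phi\le\Phi(1/2)=H(L^*).\tag{12}$$
Thus $\bar e\le L^*$, and $\bar e=e(\tau')$ for a unique $\tau'\in[0,a_{\max}]$. We have $\tau'<1/2$, since otherwise (12) would make $1/2$ a minimizer in $[0,a_{\max}]$.

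By continuity, the limiting form of (3) holds for every $\tau\in(0,1/2)$. If $\tau'>0$, take $\tau=\tau'$. If $\tau'=0$, then $\bar e=0$, and we drop the nonnegative term $\beta e(\tau)$ and let $\tau\downarrow0$. In either case, for some $c>0$,
$$\bar r\ge R(\tau')+c\big(\bar t-T^\psi(\tau')\big)^2.$$
Together with (12), this forces $\tau'$ to minimize $\Phi$, with $\bar r=R(\tau')$ and $\bar t=T^\psi(\tau')$. Every limit point therefore lies in the stated set. The subsequence criterion for convergence in probability completes the proof. ∎

### Proof of Corollary 1

By (2), $T(\tau)=L^*$ exactly when $\mathbb P(\tau<a<1/2)=0$. If $0<a_{\max}<1/2$ and $\lambda>1$, this condition at $\tau_\lambda$ reads $\tau_\lambda\ge a_{\max}$. That is equivalent to $\sigma(a_{\max})=H'(L^*)-\lambda H'(a_{\max})\le0$. For $\lambda\le1$, every $\tau\in\mathcal T_\lambda$ has $T(\tau)\ge T(a_{\min})$, because $T$ is nonincreasing. ∎

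### Proof of Theorem 3

For the upper bound, Theorem 2 reduces the task to showing that every random variable $a\in[0,1/2]$ with $L^*=\mathbb Ea\le\alpha$ satisfies
$$T(\tau)\le\kappa_\lambda(\alpha)\qquad\text{for all }\tau\in\mathcal T_\lambda.\tag{13}$$

For the lower bound we use regular sources $P_w$, where $2\alpha<w<1$. The first bit of $X$ is 1 with probability $w$, and the other bits are independent and fair. We set $\eta=\alpha/w$ if the first bit is 1, and $\eta=0$ otherwise. The constant classifier 0 is Bayes optimal with error $\alpha$, and $a_{\min}=0$.

**The case $\lambda\le1$.** Jensen's inequality gives $T(\tau)\le T(0)=\mathbb E[2a(1-a)]\le2\alpha(1-\alpha)$. Under $P_w$ we have $\mathcal T_\lambda=\{0\}$, so the limiting error is $2\alpha(1-\alpha/w)$. Now let $w\uparrow1$.

**The case $\lambda>1$.** For $\tau\in(0,1/2)$ write $z=z_\lambda(\tau)$ and $w=z/\tau\in(0,1)$, and define
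$$F_\tau(x)=x+\frac{(x-z)(z-2x\tau)}{(1-2\tau)z}=\frac w2-\frac{(w-2x)^2}{2w(1-2\tau)}.$$
The second form shows that $F_\tau(\alpha)\to-\infty$ as $\tau\to0$ or $\tau\to1/2$. So the maximum $\kappa_\lambda(\alpha)=\max_\tau F_\tau(\alpha)$ is attained. The first form shows that $F_\tau(\alpha)>\alpha$ exactly when
$$2\alpha\tau<z<\alpha.\tag{14}$$
This holds when $z$ is slightly below $\alpha$. Hence $\kappa_\lambda(\alpha)>\alpha$, and every maximizer satisfies (14).

Inequality (13) is trivial if $L^*=0$. Otherwise take $\tau=\tau_\lambda$ and $U=(a-\tau)_+$. Equation (4) gives $\mathbb EU=L^*-z$ and $\mathbb P(U>0)\le z/\tau=w$. By Cauchy–Schwarz, $\mathbb EU^2\ge(L^*-z)^2/w$. Therefore
$$T(\tau)=L^*+\mathbb EU-\frac{2\,\mathbb EU^2}{1-2\tau}\le F_\tau(L^*).$$
If $\alpha\le w/2$, then $F_\tau(L^*)\le F_\tau(\alpha)$, because $F_\tau$ increases up to $w/2$. If $\alpha>w/2$, then $F_\tau(L^*)\le w/2<\alpha$. This proves (13).

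Conversely, take a maximizer $\tau$ and the corresponding $w=z/\tau$. By (14), $\tau<\alpha/w<1/2$. Under $P_w$ we then have $e(\tau)=w\tau=z$, so $\tau_\lambda=\tau$. The variable $U$ is constant on an event of probability $w$ and zero elsewhere, so Cauchy–Schwarz holds with equality. The limiting error is $F_\tau(\alpha)=\kappa_\lambda(\alpha)$. ∎

### Proof of Corollary 2

The inequality $\kappa_\lambda(\alpha)>\alpha$ is immediate for $\lambda\le1$ and was shown above for $\lambda>1$. For $\lambda\le1$, the weighted AM–GM inequality gives $\alpha^2+(1-\alpha)^2>2^{-H(\alpha)}\ge2^{-H(\alpha)/\lambda}$. Hence $\kappa_\lambda(\alpha)<\ell_\lambda(\alpha)$.

For $\lambda>1$, minimizing over $p$ gives
$$Q_\lambda(q)=-(\lambda-1)\log\big(q^{\lambda/(\lambda-1)}+(1-q)^{\lambda/(\lambda-1)}\big),$$
which is strictly increasing on $[0,1/2]$. The Occam bound (see [3]) states that, with probability at least $1-\delta$, every $h$ satisfies $m\,\mathrm{KL}(L_S(h)\|L(h))\le|h|+\log\frac{m+1}\delta$. Apply it to the extremal source above, and write $\kappa=\kappa_\lambda(\alpha)\le w/2<1/2$. By Theorem 2, $\mathrm{KL}(z\|\kappa)\le R(\tau)$. Since $\tau<a_{\max}$,
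$$Q_\lambda(\kappa)\le\lambda R(\tau)+H(z)=\Phi(\tau)<\Phi(a_{\max})=H(\alpha).$$
Hence $\kappa<\ell_\lambda(\alpha)$.

For the asymptotics, put $\gamma=1-2\tau$ and $x=\alpha-z$. In the range (14) we have $2\alpha\tau<z\le(2\tau)^\lambda$, so $(2\tau)^{\lambda-1}>\alpha$. Thus $\gamma\to0$ and $z\to\alpha$ uniformly on this range, and
$$\gamma=\tanh\Big(\frac1{2\lambda}\ln\frac{1-z}z\Big)\sim\frac1{2\lambda}\ln\frac{1-\alpha}\alpha.$$
The quantity maximized in (5) is $x(\alpha\gamma-x)/(z\gamma)\le\alpha^2\gamma/(4z)$. Equality holds when $x=\alpha\gamma/2$, which occurs for some $\tau$ by the intermediate value theorem. This proves the first asymptotic formula.

Finally, Taylor expansion gives, uniformly for $q$ near $\alpha$,
$$Q_\lambda(q)=H(q)-\frac{q(1-q)}{2\lambda\ln2}\ln^2\frac{1-q}q+O(\lambda^{-2}).$$
So $\ell_\lambda(\alpha)-\alpha\sim\frac{\alpha(1-\alpha)}{2\lambda}\ln\frac{1-\alpha}\alpha$, and the limit of the ratio follows. ∎

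### Proof of Corollary 3

A point mass at $h$ has $K=|h|$, so Theorem 1(a) still applies. For bounded $V$, Jensen's inequality gives
$$\mathbb E_{h\sim\nu}V(h)\le K(\nu)\ln2+\ln\sum_h2^{-|h|}\exp V(h).$$
Apply this to (10), with $V(h)$ the logarithm of the product. For a fixed source, the estimates leading to (11) hold for all $h$ and are affine in $L_S(h)$ and $L^\psi(h)$. Thus (11), and then (3), hold uniformly over $\nu$ with $K(\nu)\ge0$ in place of $|h|$. The proofs of Theorems 2 and 3 now apply unchanged. ∎

### Proof of Theorem 4

For an integer $t\ge1$ put $\rho=2^{-t}$. Call a pair consisting of a source and a sample size $m\ge1/\rho$ *$t$-good* if the two hypotheses of the theorem hold and some score $g$ satisfies
$$|g|\le\rho m,\qquad\big|\mathbb E[(Y-g(X))f(X)]\big|\le\rho\quad\text{for all classifiers }f\text{ with }|f|\le m/\rho.\tag{15}$$

We claim that for some $t$, every $t$-good pair satisfies the asserted bound. If not, choose a $t$-good counterexample for each $t$. Pass to a subsequence along which $m$ increases and $\min\{g(X),1-g(X)\}$ converges in law to some $a$. Conditions (M1) and (M2) hold. By (6),
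$$\alpha\ge L(h^*)=\mathbb P(h^*(X)\ne\tilde Y)+o(1)\ge\mathbb Ea+o(1).$$
So the sequence is modelled, with $\mathbb Ea\le\alpha$. Theorem 2 and (13) give $\limsup\mathbb E\,L(\mathrm{MDL}_\lambda(S))\le\kappa_\lambda(\alpha)$, a contradiction.

Fix such a $t$ and any source. It remains to count the scales at which no score satisfies (15). Let $c(n)$ be the least value of $\mathbb E(Y-g(X))^2$ over scores of length at most $n$, with $c(n)=1$ if there are none. This function is nonincreasing and takes values in $[0,1]$.

Let $m\ge m_0$, where $m_0\ge1/\rho$ is sufficiently large in terms of $t$ and the language, and let $g$ attain $c(\rho m)$. Suppose that some $f$ violates (15). Then one of the scores $g\pm\rho f$, clipped to $[0,1]$, has squared loss at most $c(\rho m)-\rho^2$. Its length is at most $\rho m+m/\rho+O_t(1)\le2m/\rho$. If $m\in[2^j,2^{j+1})$, it follows that
$$c(2^{j-t})-c(2^{j+t+2})\ge\rho^2.$$
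The left sides are nonnegative, and their sum over $j$ telescopes to at most $2t+2$. So at most $(2t+2)4^t$ values of $j$ are affected. Adding the intervals that contain an integer below $m_0$ proves the theorem with $N=(2t+2)4^t+\lceil\log m_0\rceil$. ∎
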